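# The price of a discarded principal component in mean-risk combinatorial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies mean-variance and mean-standard-deviation problems in $m$ binary variables when the covariance matrix has rank $r$, but the feasible set is accessible only through a solver for models with $\ell$ components. We ask how many calls to this solver replace one solution of the full model. For fixed $1\le\ell<r$ and nonnegative mean costs, $\mathrm{poly}(m)\,\varepsilon^{-(r-\ell)/2}$ calls give a $(1+\varepsilon)$-approximate solution. Our main result is that this exponent is optimal, already for $m=O(\log^2(1/\varepsilon))$. The lower bound is unconditional, and it allows randomized, adaptive calls with arbitrary real costs and loadings. For the mean-variance problem with additive error $\Delta$, we obtain nearly matching bounds for every spectrum: each discarded eigenvalue $\lambda_j$ contributes a factor $\max\{1,\sqrt{\lambda_j/\Delta}\}$. Exact solution requires $2^{\Omega(\sqrt m)}$ calls in the worst case, even if only one component is discarded.

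**Keywords:** Correlated costs, mean-risk optimization, principal component analysis, oracle complexity, approximation scheme, lower bound

## 1 Introduction

A planner who faces correlated costs must account for the interaction between every pair of decisions. The resulting models are nonlinear and dense, and they can be out of reach even when their deterministic versions are routine. A common remedy is to describe the uncertainty by a few factors and to build a solver for the smaller model.

Rostami et al. (2018) follow this route with principal component analysis (PCA). They keep the $\ell$ leading components of the covariance matrix, solve the truncated model once, and bound the error in terms of the first discarded eigenvalue. In their vehicle routing experiments, few components give very good solutions, and the model tends to become harder as components are added. They close by suggesting an exact method that combines truncated models with polyhedral approximations.

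Once a solver for $\ell$ components exists, it can be run repeatedly. One may rotate the components, linearize the remainder at earlier solutions, or branch. The purpose of this paper is to determine how many runs compensate for the components that the solver cannot hold.

Let $\mathbb B=\{0,1\}$, let $\mathcal X\subseteq\mathbb B^m$ be nonempty, and let the costs have mean $\mu$ and covariance matrix $\mathcal C$. For $q\in\{1,2\}$, we consider

$$
\mathrm P_q:\qquad \min\ f(x)=\mu^Tx+(x^T\mathcal Cx)^{1/q}\quad\text{s.t.}\quad x\in\mathcal X .
$$

A risk weight can be absorbed into the data. The nonzero eigenvalues of $\mathcal C$ are $\lambda_1\ge\dots\ge\lambda_r>0$.

In an **$\ell$-call**, an algorithm chooses any $c\in\mathbb R^m$, $A\in\mathbb R^{\ell\times m}$ and $a_0\in\mathbb R^\ell$, and receives a minimizer over $\mathcal X$ of

$$
g(x)=c^Tx+\|Ax+a_0\|^{2/q}. \tag{1}
$$

For $q=1$, the offset $a_0$ can be absorbed into $c$. For $q=2$, it is the loading of an item that belongs to every solution. Ties are broken arbitrarily. The algorithm knows $\mu$ and $\mathcal C$, learns about $\mathcal X$ only through calls, and is charged only for calls.

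Our lower bounds also cover **$\ell$-calls with $h$ cuts**, for any fixed $h$. Such a call adds $h$ linear inequalities in $x$, chosen by the algorithm, and may report infeasibility.

### 1.1 Relationship to other models

The case $\ell=0$ is the linear optimization oracle. Nikolova (2010) obtains approximation schemes from this oracle when the costs are uncorrelated. Buchheim (2020) shows that general ellipsoidal uncertainty requires exponentially many linear calls, even for approximation. Lee et al. (2009) prove an exponential bound for a nonlinear function of one weight over an independence system. We use their device of hiding one additional feasible point. These lower bounds concern linear calls, whereas a single component is already enough to enforce any system of integer linear equations (Lemma 1).

Solvers that enforce equations underlie the approximation schemes of Papadimitriou and Yannakakis (2000) and Mittal and Schulz (2013). A grid of mesh $\sqrt\varepsilon$ along selected eigenvectors is used by Vavasis (1992) for indefinite quadratic programming, and the same mesh appears in the polyhedral approximation of convex bodies (Dudley 1974). Our upper bounds combine these known ideas. Recent work on low-rank quadratic *maximization* over explicit domains (Soltanalian and Mousavi 2026) addresses a different problem.

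In communication complexity, Chattopadhyay et al. (2019) separate oracles for integer inner products along an infinite sequence of dimensions. That hierarchy is similar in spirit to ours. To our knowledge, no separation between solvers for $\ell\ge1$ and $\ell+1$ components was previously known.

### 1.2 Scientific contributions

Fix $1\le\ell<r$. For $\Delta>0$, define

$$
N=\prod_{j=\ell+1}^r\max\Big\{1,\sqrt{\lambda_j/\Delta}\Big\}. \tag{2}
$$

In the model above, we prove the following results for every fixed $\gamma>0$.

- **Relative error.** For $q\in\{1,2\}$ and $\mu\ge0$, a $(1+\varepsilon)$-approximation takes $O(m^{r-\ell+4}\varepsilon^{-(r-\ell)/2})$ calls (Theorem 2). For small $\varepsilon$, some instances with $O(\log^2(1/\varepsilon))$ variables require $\varepsilon^{-(r-\ell)/2+\gamma}$ calls (Theorem 4).
- **Additive error.** For $q=1$, error $\Delta$ takes at most $(4m^2)^{r-\ell}N$ calls (Theorem 1). For every spectrum with $N$ large, some instances with that spectrum and $O(\log^2N)$ variables require $N^{1-\gamma}$ calls (Theorem 3). In this worst-case sense, keeping the principal components is essentially the best use of the solver.
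- **Exact solution.** Solving problems of rank $\ell+1$ exactly requires $2^{\Omega(\sqrt m)}$ calls (Corollary 1).

The lower bounds are the main contribution. They cannot be obtained by counting dimensions in the factor space, because a call need not be related to that space. It can weight each variable separately and pack many numbers into one component at different orders of magnitude.

### 1.3 Organization of the paper

Section 2 gives the algorithms and Section 3 the lower bounds. Section 4 applies the additive scheme to vehicle routing, and Section 5 concludes.

## 2 PCA-based approximation with repeated calls

In this section, we keep some components exactly and confine the others to small ranges, on which they can be linearized. Write $\mathcal C=U^TU$, where the rows of $U$ are orthogonal with squared norms $\lambda_1,\dots,\lambda_r$. Let $y=Ux$, and let $x^*$ be an optimal solution.

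### 2.1 A reformulation with equations

The first lemma uses the classical aggregation of integer equations.

**Lemma 1** *Let $\ell\ge1$, and let $Ex=e$ be an integer system with a solution in $\mathcal X$. One $\ell$-call minimizes any function (1) over $\{x\in\mathcal X\mid Ex=e\}$.*

*Proof.* Take an integer $W>\max_{x\in\mathbb B^m}\|Ex-e\|_\infty$. On $\mathbb B^m$, the integer $\sum_jW^j(Ex-e)_j$ vanishes exactly when $Ex=e$. Add a large multiple of it to the first coordinate of $Ax+a_0$. This leaves $g$ unchanged at the solutions of $Ex=e$ and makes it arbitrarily large at all other binary points. □

Suppose that $|u^Tx^*|\le Y$, and let $\delta>0$. The integer vector $\tilde u=\lfloor mu/\delta\rfloor$ satisfies

$$
0\le u^Tx-(\delta/m)\,\tilde u^Tx\le\delta\qquad\forall x\in\mathbb B^m .
$$

There are therefore at most $2m(1+Y/\delta)$ candidates for $\tilde u^Tx^*$. To **pin $u^Tx$ to precision $\delta$** means to try each candidate as an equation. For the correct candidate, $x^*$ remains feasible and $u^Tx$ is confined to a known interval $[\eta,\eta+\delta]$. When several linear forms are pinned, each combination of candidates costs one call. We always keep the returned point with the smallest value of $f$.

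The next lemma limits the number of orders of magnitude that real data can produce. It is a version of a lemma of Goemans (see Radzik 1998).

**Lemma 2** *Let $\psi$ be a real polynomial of degree at most two. If $x^1,\dots,x^T\in\mathbb B^m$ satisfy $0<\psi(x^{i+1})\le\psi(x^i)/2$, then $T=O(m^3)$. Hence the positive values of $\psi$ on $\mathbb B^m$ meet $O(m^3)$ intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$.*

*Proof.* The $2^T$ subset sums of the numbers $\psi(x^i)$ are distinct. Each is determined by the corresponding sum of the matrices $(1,x^i)(1,x^i)^T$, whose entries lie in $\{0,\dots,T\}$. Thus $2^T\le(T+1)^{(m+1)^2}$, which gives the first claim. For the second, select one value from every second occupied interval. □

### 2.2 An approximate approach

We begin with additive error.

**Theorem 1** *Let $q=1$, $1\le\ell<r$ and $\Delta>0$. A point $\hat x\in\mathcal X$ with $f(\hat x)\le f(x^*)+\Delta$ can be found with at most $(4m^2)^{r-\ell}N$ nonadaptive $\ell$-calls.*

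*Proof.* For each $j>\ell$, pin $y_j$ to precision $\delta=\sqrt{\Delta/r}$, with interval $[\eta_j,\eta_j+\delta]$. Subject to these equations, minimize

$$
g(x)=\mu^Tx+\sum_{j\le\ell}y_j^2+\sum_{j>\ell}(2\eta_jy_j-\eta_j^2).
$$

At the solutions of the equations, $g\le f\le g+\Delta$. The correct candidates therefore give a point with

$$
f(\hat x)\le g(\hat x)+\Delta\le g(x^*)+\Delta\le f(x^*)+\Delta. \tag{3}
$$

Since $|y_j(x^*)|\le\sqrt{m\lambda_j}$ and $r\le m$, component $j$ has at most $4m^2\max\{1,\sqrt{\lambda_j/\Delta}\}$ candidates. □

With nonnegative means, we can also control the relative error, for both values of $q$.

**Theorem 2** *Fix $q\in\{1,2\}$ and $1\le\ell<r$. If $\mu\ge0$ and $0<\varepsilon\le1$, a deterministic algorithm finds $\hat x\in\mathcal X$ with $f(\hat x)\le(1+\varepsilon)f(x^*)$ using $O(m^{r-\ell+4}\varepsilon^{-(r-\ell)/2})$ $\ell$-calls.*

*Proof.* Suppose we hold a feasible point of value $V>0$, and set $\Delta=\varepsilon V/4$. We first obtain additive error $\Delta$ with $O(m^{r-\ell+1}\varepsilon^{-(r-\ell)/2})$ calls. For $q=1$, repeat the preceding proof with $|y_j(x^*)|\le\sqrt V$.

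For $q=2$, write $y=(y',y'')$ with $y'\in\mathbb R^{\ell-1}$ and $y''\in\mathbb R^{r-\ell+1}$. For a unit vector $v$, the function $g(x)=\mu^Tx+\|(y',v^Ty'')\|$ has $\ell$ components and satisfies

$$
0\le f-g\le\|y''\|-|v^Ty''|.
$$

By (3), it suffices to make the right-hand side at most $\Delta$ while keeping $x^*$ feasible. We try all of the following cases.

If $\|y''(x^*)\|\le\Delta/2$, pin each coordinate of $y''$ to precision $\Delta/(2r)$. Then $\|y''\|\le\Delta$, and any $v$ works.

Otherwise, $\sigma/2<\|y''(x^*)\|\le\sigma$ for some $\sigma=2^i\Delta<2V$ with $i\ge0$. Put $\phi=\sqrt{\Delta/\sigma}\le1$. Try every $v$ in a $(\phi/4)$-net of the unit sphere of size $O(\phi^{-(r-\ell)})$. For one such $v$, we have $v^Ty''(x^*)\ge3\sigma/8$, and the part of $y''(x^*)$ orthogonal to $v$ has norm at most $\sigma\phi/4$. Pin $v^Ty''$ to precision $\sigma/8$, and pin the $r-\ell$ orthogonal coordinates to precision $\sigma\phi/(4r)$. Then

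$$
\|y''\|-|v^Ty''|\le\frac{(\sigma\phi/2)^2}{2(\sigma/4)}\le\Delta .
$$

Each pinned form has $O(m)$ candidates, and the sizes of the nets sum to $O(\varepsilon^{-(r-\ell)/2})$. This gives the announced number of calls.

Let $\hat x$ be the point obtained. If $f(\hat x)>V/2$, then $f(x^*)\ge V/4$ and $\hat x$ is a $(1+\varepsilon)$-approximation. If $f(\hat x)=0$, it is optimal. Otherwise, we repeat with $V=f(\hat x)$. Any call provides a starting point.

By Lemma 2, there are $O(m^3)$ rounds. For $q=1$, take $\psi=f$. For $q=2$, take $\psi=(\mu^Tx)^2+\|Ux\|^2$, which satisfies $\psi\le f^2\le2\psi$. □

## 3 Worst-case bound analysis

In this section, we show that one call can inspect only a small fraction of the binary points on a paraboloid of higher dimension.

The idea is as follows. If two inspected points are close in the coordinates of the call, then the step between them can be repeated many times, from a suitable base point, without leaving the inspected region. Unless the step is also short in the true components, its repetition crosses the paraboloid. A binary step cannot literally be repeated, so we show that equally good steps are available in many disjoint blocks of variables.

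### 3.1 The region inspected by a call

For $d\ge0$ and $\zeta=(P,Q,a)\in\mathbb R\times\mathbb R\times\mathbb R^d$, let $\omega(\zeta)=PQ-\|a\|^2$, and consider the convex cone

$$
\mathcal L=\{\zeta\mid P>0,\ \omega(\zeta)>0\}.
$$

A **region of order $d$ with $h$ cuts** is a set

$$
R=\{x\in\mathbb B^m\mid\zeta(x)\in\mathcal L,\ \chi(x)\ge0\},
$$

where $\zeta:\mathbb R^m\to\mathbb R^{d+2}$ and $\chi:\mathbb R^m\to\mathbb R^h$ are affine.

Every strict sublevel set $\{g<g^*\}$ of (1) is a region of order $d=\ell+1-q$. For $q=1$, take $\zeta=(1,\ g^*-c^Tx,\ Ax+a_0)$. For $q=2$, write $Ax+a_0=(a,\alpha)$ with $\alpha\in\mathbb R$, and take $P=g^*-c^Tx+\alpha$ and $Q=g^*-c^Tx-\alpha$.

The following lemma makes the repetition of steps precise. Its exponent $d$, rather than $d+2$, is what makes our bounds sharp.

**Lemma 3** *Let $k\ge1$ be an integer and $\tau=1/(5k^2)$. Let $G\subset\mathcal L$ be finite and nonempty, with*

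$$
\max_GP\le(1+\tau)\min_GP,\qquad\max_G\omega\le2\min_G\omega. \tag{4}
$$

*There are at most $d+2$ base points in $G$ and a partition of $G$ into at most $c_dk^d$ classes, where $c_d\ge1$ depends only on $d$, with the following property. If $\zeta,\zeta'$ are in the same class, then $\bar\zeta+k(\zeta'-\zeta)\in\mathcal L$ or $\bar\zeta-k(\zeta'-\zeta)\in\mathcal L$ for some base point $\bar\zeta$.*

*Proof.* The maps $(P,Q,a)\mapsto(\alpha^2P,\beta^2Q,\alpha\beta a)$ with $\alpha,\beta>0$ preserve $\mathcal L$. We may thus assume that $P\in[1,1+\tau]$ and $\omega\in[1,2]$ on $G$. Write each point of $G$ as

$$
\zeta=P\nu+\eta\,\iota,\qquad\nu=(1,\|\pi\|^2,\pi),\quad\pi=a/P,\quad\iota=(0,1,0),\quad\eta=\omega(\zeta)/P\in(0,2].
$$

The bilinear form $\omega(\zeta,\zeta')=(PQ'+P'Q)/2-a^Ta'$ satisfies $\omega(\nu,\nu')=\|\pi-\pi'\|^2/2$ and $\omega(\iota,\zeta)=P/2$.

Let $d'\le d+1$ be the affine dimension of the points $\nu$. Choose base points $\zeta^0,\dots,\zeta^{d'}$ so that $\nu^0,\dots,\nu^{d'}$ span a simplex of maximum volume. By Cramer's rule,

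$$
\nu=\nu^0+\sum_{i=1}^{d'}\theta_i(\nu^i-\nu^0)\quad\text{with }\theta\in[-1,1]^{d'}.
$$

Divide each side of this cube into $w=4k(d+1)$ equal intervals. The classes correspond to the occupied grid cells.

If $d'\le d$, there are at most $w^d$ classes. Suppose that $d'=d+1$. Among all the points, $\nu$ minimizes $\omega(\nu,\cdot)$, which is a nonconstant affine function of $\theta$. Group the points by the signs of its coefficients, counting zero as positive. A group occupies at most two cells on any grid diagonal in the direction of its sign vector, since a point two or more cells back would have a smaller value. Each direction has at most $(d+1)w^d$ diagonals. There are therefore at most $2^{d+2}(d+1)w^d$ classes.

Now let $\zeta,\zeta'$ be in one class, and put

$$
v=\zeta'-\zeta,\qquad\delta=\|\pi-\pi'\|^2,\qquad\Phi=\max_i|\omega(\nu^i,v)|.
$$

Expanding gives

$$
\omega(\nu-\nu',v)=\tfrac12(P+P')\delta\ge\delta,\qquad
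\omega(v)=-PP'\delta+(\eta'-\eta)(P'-P)\ge-2\delta-2\tau .
$$

Since $\|\theta-\theta'\|_1\le1/(2k)$, the first relation implies $\delta\le\Phi/k$. Choose $i$ and $\sigma\in\{-1,1\}$ with $\sigma\,\omega(\nu^i,v)=\Phi$. Then $\sigma\,\omega(\zeta^i,v)\ge\Phi-\tau$, and

$$
\omega(\zeta^i+\sigma kv)\ge1+2k(\Phi-\tau)-2k^2(\delta+\tau)\ge1-4k^2\tau>0 .
$$

The first coordinate of $\zeta^i+\sigma kv$ is at least $1-k\tau>0$, so this point lies in $\mathcal L$. □

### 3.2 A family of instances

Let $n>d\ge0$, let $b\ge2$ be a power of two, and let $p_0\ge2$ be an integer. Take powers $L=L_1\ge\dots\ge L_n\ge1$ of $b$, where $L=b^D$ and $D\ge1$. Set

$$
N_0=\prod_{j>d}L_j,\qquad\Sigma=\{0,\dots,L^2-1\}\times\prod_{j=1}^n\{0,\dots,L_j-1\}.
$$

The vector $x$ consists of $p=p_0D$ blocks $x_{(1)},\dots,x_{(p)}$, each the binary encoding of an element of $\Sigma$. Thus $\mathbb B^m$ is identified with $\Sigma^p$, and $m=O(\log^2L)$ for fixed $n$, $b$ and $p_0$. Define

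$$
(s(x),y(x))=\sum_{i=1}^px_{(i)}\in\mathbb Z\times\mathbb Z^n,\qquad F(x)=s(x)+\|y(x)\|^2 .
$$

The linear forms $s,y_1,\dots,y_n$ have nonnegative coefficients and disjoint supports. The function $F$ takes integer values in $[0,M)$, where $M=2np^2L^2$.

Let $t$ be a most frequent value of $F$, and let $Z=\{F=t\}$. Under the uniform distribution, $\Pr(Z)\ge1/M$. The maximum of $F$ is attained once and the value $1$ at least twice, so $\{F>t\}$ is nonempty.

**Proposition 1** *Fix $n>d\ge0$, $h\ge0$ and $\gamma>0$. There are constants $b$ and $p_0$ such that, for all choices of $L_1,\dots,L_n$, every region $R\subseteq\{F\le t\}$ of order $d$ with $h$ cuts satisfies*

$$
\frac{|R\cap Z|}{|Z|}=O\!\left(\frac{L^\gamma}{N_0}\right).
$$

*The implied constant depends only on $n,d,h,\gamma$.*

*Proof.* Set $\kappa_1=2^nc_d(2n)^d$ and $\kappa=2^{n+1}\kappa_1$. Choose a power of two $b\ge\kappa^{2/\gamma}$, and put

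$$
k=2nb,\qquad\Lambda=\frac{p}{16n(d+2)b}.
$$

The constant $p_0$ is chosen in Step 2. Let $\zeta$ and $\chi$ be the affine maps that define $R$.

*Step 1: test sets.* A *move* changes a specified block from a specified value in $\Sigma$ to another. Its increments $\dot\zeta,\dot\chi,\dot s,\dot y$ do not depend on the other blocks. The *levels* are the numbers $b,b^2,\dots,b^D$. For $z\in\mathbb B^m$, a level $\rho$, and a signed coordinate vector $e\in\mathbb R^n$, the *test set* $B(z,\rho,e)$ consists of all moves with

$$
\zeta(z)+k\dot\zeta\in\mathcal L,\qquad\chi(z)+k\dot\chi\ge0, \tag{5}
$$

$$
e^T\dot y\ge\rho/b,\qquad\dot s+2y(z)^T\dot y>-2n\rho\,e^T\dot y . \tag{6}
$$

These moves need not be applicable at $z$.

If $z\in R\cap Z$, then no $k$ moves of $B(z,\rho,e)$ in distinct blocks are applicable at $z$. Indeed, suppose they are, and let $z'$ be the result of applying all of them. Averaging (5) shows that $z'\in R$. By (6), the sum $w$ of their values $e^T\dot y$ is at least $k\rho/b=2n\rho$, and

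$$
F(z')-t=\sum\big(\dot s+2y(z)^T\dot y\big)+\Big\|\sum\dot y\Big\|^2>-2n\rho w+w^2\ge0 .
$$

This contradicts $R\subseteq\{F\le t\}$.

We next count the distinct test sets. For a fixed move, (5) is a system of $h+2$ affine inequalities in

$$
\big(\zeta(z),\ \omega(\zeta(z)),\ \chi(z)\big)\in\mathbb R^{d+3+h}.
$$

There are at most $pL^{2n+4}$ moves, and $H$ affine functions on $\mathbb R^j$ have at most $(2H+1)^j$ sign patterns. Condition (6) depends only on $(y(z),\rho,e)$, which takes at most $2nD(pL)^n$ values. There are thus at most $(pL)^{c}$ distinct test sets, where $c$ depends only on $n$ and $h$.

*Step 2: typical points.* For each distinct test set $B$ and each block $i$, view the moves of $B$ in block $i$ as arcs on $\Sigma$, and fix a maximal family of vertex-disjoint arcs. Let $T_i(B)$ be the set of their tails and $V_i(B)$ the set of all their endpoints. Then $|V_i(B)|=2|T_i(B)|$, and every move of $B$ in block $i$ has an endpoint in $V_i(B)$.

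Call $B$ *abundant* if $\sum_i|T_i(B)|/|\Sigma|\ge\Lambda$, and *rare* otherwise. Call $x$ *typical* if both of the following hold:

- for every abundant $B$, at least $\Lambda/2$ blocks satisfy $x_{(i)}\in T_i(B)$;
- for every rare $B$, at most $4\Lambda$ blocks satisfy $x_{(i)}\in V_i(B)$.

The blocks of a uniform point are independent. By the Chernoff bounds, the point is atypical with probability at most $(pL)^ce^{-\Lambda/8}$. Now $\ln(pL)\le D(1+\ln p_0+\ln b)$, while $\Lambda$ is proportional to $p_0D$. We can therefore fix $p_0$ so that, for every $D\ge1$,

$$
\Lambda\ge2k,\qquad\Pr(x\text{ is atypical})\le L^{-n-2}\le\frac1{L^2N_0}. \tag{7}
$$

Step 1 then shows that $B(z,\rho,e)$ is rare whenever $z\in R\cap Z$ is typical.

*Step 3: marks.* Apply Lemma 2 to $P$, to $\omega\circ\zeta$, and to each coordinate of $\chi$. For $P$ and $\chi$, divide each occupied dyadic interval into $5k^2$ equal parts, and treat zero values of $\chi$ separately. This partitions the typical points of $R\cap Z$ into $O(m^{3h+6})$ pieces. On each piece, (4) holds and $\max\chi_j\le(1+\tau)\min\chi_j$ for every $j$. Fix a piece $G$. Since $k\tau\le1$,

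$$
\chi(z)+k\big(\chi(x')-\chi(x)\big)\ge0\qquad\forall z,x,x'\in G. \tag{8}
$$

A *cell of side $\rho$* is a set $\rho v+\{0,\dots,\rho-1\}^n$ with $v\in\mathbb Z^n$. For each level $\rho$ and each cell $\Gamma$ of that side, let $G_\Gamma=\{x\in G\mid y(x)\in\Gamma\}$. If this set is nonempty, apply Lemma 3 to $\zeta(G_\Gamma)$, and pull the classes and base points back to $G_\Gamma$. The base points $z$ define at most $2n(d+2)$ test sets $B(z,\rho,e)$, all of them rare.

For $x\in G_\Gamma$, say that block $i$ is *marked at level $\rho$* if $x_{(i)}\in V_i(B)$ for one of these test sets. By typicality, each $x$ has at most $8n(d+2)\Lambda=p/(2b)$ marked blocks at each level.

Hence some block $i$ is marked, on average over $G$, at no more than $D/(2b)$ levels. Fix this block. For at least half of the points of $G$, it is marked at no more than $D/b$ levels.

*Step 4: counting along one block.* Fix the values of all blocks other than $i$, and fix a set $J$ of at most $D/b$ levels. Let $G'$ consist of the points of $G$ that have these values and whose block $i$ is marked exactly at the levels in $J$.

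Let $\rho\notin J$ be a level, let $\Gamma$ be a cell of side $\rho$, and let $x,x'\in G'\cap G_\Gamma$ be in the same class. We claim that

$$
\|y(x')-y(x)\|_\infty<\rho/b. \tag{9}
$$

Suppose not. By Lemma 3 and (8), after exchanging $x$ and $x'$ if necessary, the move from $x$ to $x'$ satisfies (5) for some base point $z\in G_\Gamma$. Choose $e$ with $e^T\dot y=\|\dot y\|_\infty\ge\rho/b$. Since $F(x)=F(x')$,

$$
|\dot s+2y(z)^T\dot y|=\big|\big(2y(z)-y(x)-y(x')\big)^T\dot y\big|\le2n(\rho-1)\,e^T\dot y .
$$

The move thus belongs to $B(z,\rho,e)$, and one of its endpoints lies in $V_i(B(z,\rho,e))$. This contradicts $\rho\notin J$ and proves (9).

By (9), the points of $G'$ in one class occupy at most $2^n$ subcells of $\Gamma$ of side $\rho/b$. Hence $y(G')$ meets at most $2^nc_dk^d=\kappa_1b^d$ such subcells.

The set $y(G')$ also lies in a translate of $\prod_j\{0,\dots,L_j-1\}$. It therefore meets at most $2^n$ cells of side $L$, and at most $2^nb^{n(\rho)}$ subcells of $\Gamma$, where $n(\rho)=|\{j\mid L_j\ge\rho\}|$.

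The number of occupied subcells per cell is thus at most $\kappa_1b^{\min\{d,n(\rho)\}}$ for $\rho\notin J$. For $\rho\in J$, it is trivially at most $b^n$. We have

$$
\prod_\rho b^{\min\{d,n(\rho)\}}=\prod_{j\le d}L_j,\qquad b^{n|J|}\le b^{nD/b}\le2^{nD}.
$$

Cells of side one are points, and $y$ is injective on $G'$ because $F=t$ determines $s$. Multiplying over the levels gives

$$
|G'|\le2^n(2^n\kappa_1)^D\prod_{j\le d}L_j .
$$

*Step 5: summation.* There are at most $2^D$ sets $J$ and $|\Sigma|^{p-1}$ values of the other blocks. The corresponding sets $G'$ cover at least half of $G$, so

$$
\Pr(G)\le\frac{2^{n+1}\kappa^D}{L^2N_0}.
$$

Sum over the pieces, add the atypical points using (7), and divide by $\Pr(Z)\ge1/(2np^2L^2)$. Since $p\le m$, we obtain

$$
\frac{|R\cap Z|}{|Z|}=O\!\left(\frac{m^{3h+8}\kappa^D}{N_0}\right).
$$

Finally, $\kappa^D\le L^{\gamma/2}$ and $m=O(\log^2L)$. □

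### 3.3 Lower bounds on the number of calls

From now on, algorithms may be adaptive and randomized. We count their worst-case number of calls. They must succeed with probability at least $1/2$ for every feasible set and every way of breaking ties.

**Proposition 2** *In the setting of Proposition 1, let $\ell\ge1$, $d=\ell+1-q$ and $\mathcal X_0=\{F>t\}$. Suppose that an algorithm makes at most $T$ $\ell$-calls with $h$ cuts and, for every $x^*\in Z$, finds $x^*$ when the feasible set is $\mathcal X_0\cup\{x^*\}$. Then $T+1=\Omega(N_0L^{-\gamma})$.*

*Proof.* Draw $x^*$ uniformly from $Z$. Let the solver answer as it would on $\mathcal X_0$, with a fixed rule for ties, unless $x^*$ satisfies the cuts and is strictly better than every point of $\mathcal X_0$ that does.

Fix the random choices of the algorithm and run it on $\mathcal X_0$ for at most $T$ calls. For each call, let $g^*$ be its optimal value. If the call is infeasible, let $g^*$ exceed all values of $g$ on $\mathbb B^m$. The binary points that satisfy the cuts and $g<g^*$ form a region of order $d$ with $h$ cuts, contained in $\{F\le t\}$.

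If $x^*$ lies in none of these regions, the run on $\mathcal X_0\cup\{x^*\}$ is identical, and it succeeds only if its output equals $x^*$. A single point of $Z$ is also a region, since one linear inequality isolates it. By Proposition 1, the success probability is $O((T+1)L^\gamma/N_0)$. Averaging over the random choices completes the proof. □

We can now match Theorem 1 for every spectrum.

**Theorem 3** *Fix $q=1$, $1\le\ell<r$, $h\ge0$ and $\gamma\in(0,1)$. Let $\lambda_1\ge\dots\ge\lambda_r>0$ and $\Delta>0$ be such that $N$ is sufficiently large in terms of $r,h,\gamma$. There are $m=O(\log^2N)$, a mean $\mu\ge0$, and an entrywise nonnegative covariance matrix with exactly these nonzero eigenvalues, for which additive error $\Delta$ requires at least $N^{1-\gamma}$ $\ell$-calls with $h$ cuts.*

*Proof.* Rescale so that $\Delta=1/2$. Apply Proposition 1 with $n=r$, $d=\ell$, and $\gamma/2$ in place of $\gamma$. Put $\beta_j=\max\{1,\sqrt{2\lambda_j}\}$, and let $L_j$ be the largest power of $b$ not exceeding

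$$
\max\Big\{1,\ \frac{\min\{\beta_j,\beta_{\ell+1}\}}{\log_2N}\Big\}.
$$

Since $N^{1/r}\le\beta_{\ell+1}\le N$, for large $N$ we have $b\le L\le N$ and $N_0\ge N/(b\log_2N)^r$.

The coefficient vector of $y_j$ has squared norm $p(L_j^2-1)/3$. As $p=O(\log N)$, this is at most $\lambda_j$ for large $N$. Add to each $y_j$ one new variable, fixed at zero in the feasible set, with a nonnegative coefficient that raises the squared norm to $\lambda_j$. The supports remain disjoint, so $f=s+\|y\|^2$ has the prescribed spectrum.

On $\mathcal X_0\cup\{x^*\}$, only $x^*$ is within $1/2$ of the optimum. Proposition 2 gives $T+1=\Omega(N^{1-\gamma/2}/\log^rN)$, which proves the claim. □

The same instances show that the exponent in Theorem 2 is optimal.

**Theorem 4** *Fix $q\in\{1,2\}$, $1\le\ell<r$, $h\ge0$ and $\gamma\in(0,1)$. For every sufficiently small $\varepsilon>0$, there are $m=O(\log^2(1/\varepsilon))$, a mean $\mu\ge0$, and an entrywise nonnegative covariance matrix of rank $r$, for which a $(1+\varepsilon)$-approximation of $\mathrm P_q$ requires at least $\varepsilon^{-(r-\ell)/2+\gamma}$ $\ell$-calls with $h$ cuts.*

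*Proof.* Take $n=r+1-q$, $d=\ell+1-q$, and $L_j=L$ for all $j$, so that $N_0=L^{r-\ell}$. Choose the largest $D$ for which $4M\le1/\varepsilon$. Then $m=O(\log^2(1/\varepsilon))$ and

$$
L=\Omega\big(\varepsilon^{-1/2}/\log(1/\varepsilon)\big).
$$

By Proposition 2, it suffices to give an objective for which $x^*$ is the only $(1+\varepsilon)$-approximation in $\mathcal X_0\cup\{x^*\}$. For $q=1$, take $f=F$ and note that $(1+\varepsilon)t<t+1$.

For $q=2$, put $H=\sqrt M$ and $v(x)=(t-s(x))/(4H)$, so that $|v|\le H/4$. Define

$$
f(x)=\frac{s(x)}{4H}+\big\|\big(y(x),\,H-v(x)\big)\big\|,\qquad f^*=H+\frac t{4H}.
$$

The constant term of $H-v$ is positive. We represent it by one new variable, fixed at one in the feasible set. The $n+1=r$ components are then nonzero linear forms with nonnegative coefficients and disjoint supports. Moreover,

$$
f-f^*=\|(y,H-v)\|-(H+v)=\frac{F-t}{\|(y,H-v)\|+H+v}.
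$$

The denominator lies in $(0,3H]$ because $\|y\|\le H$. Hence $f(x^*)=f^*\le5H/4$, while on $\mathcal X_0$ we have

$$
f\ge f^*+\frac1{3H}\ge\Big(1+\frac4{15M}\Big)f^*>(1+\varepsilon)f^*. \qquad\square
$$

**Corollary 1** *Fix $q\in\{1,2\}$, $\ell\ge1$ and $h\ge0$. Solving $\mathrm P_q$ exactly for covariance matrices of rank $\ell+1$ requires $2^{\Omega(\sqrt m)}$ $\ell$-calls with $h$ cuts.*

*Proof.* Apply Theorem 4 with $r=\ell+1$, $\gamma=1/4$ and $\varepsilon=2^{-c\sqrt m}$ for a small constant $c>0$. Pad the instance with variables fixed at zero. □

These bounds cover branching by fixing variables, which Lemma 1 implements within a call. They also cover polyhedral approximations with a fixed number of pieces per call. Indeed, the sum of (1) and a maximum of $h$ affine functions can be minimized by $h$ calls with $h-1$ cuts each.

## 4 Application to vehicle routing

In the routing model of Rostami et al. (2018), vehicle $k\in\{1,\dots,K\}$ has an arc-incidence vector $x^k$. After rescaling, the objective is $\sum_k(\mu^Tx^k+\|Ux^k\|^2)$, and the truncated model keeps $\ell$ components per vehicle. Our additive scheme preserves this structure.

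**Proposition 3** *Let $1\le\ell<r$, and suppose that every route has at most $\bar m$ arcs. Additive error $\Delta$ can be obtained by solving at most*

$$
\prod_{j>\ell}\Big[2\bar m\Big(1+\sqrt{\bar mKr\lambda_j/\Delta}\Big)\Big]^K
$$

*routing models with $\ell$ components per vehicle and vehicle-dependent costs and loadings.*

*Proof.* At most $\bar m$ rounding errors accumulate on a route, so pinning works with $\bar m$ in place of $m$ and with $Y=\sqrt{\bar m\lambda_j}$. Pin every discarded component of every vehicle to precision $\sqrt{\Delta/(Kr)}$. As in Lemma 1, place the equations of each vehicle in its own first component. The argument of (3) then applies. □

This is a statement about the number of models. Their penalty coefficients are large, and we make no claim about practical running times. The lower bounds of Section 3 concern methods that must work for every feasible set, and they do not exclude a faster method tailored to routing.

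## 5 Conclusions

We have determined the worst-case cost of compensating for discarded components by repeated use of a black-box solver. For fixed ranks and nonnegative means, each missing component multiplies the number of calls by $\varepsilon^{-1/2}$, up to polynomial factors in $m$ and an arbitrarily small change in the exponent. For the mean-variance objective with additive error, the product (2) plays the same role. Adaptive choices of components, randomization, and a fixed number of cuts per call do not improve these exponents.

A general method with a better exponent must therefore leave this model. One possibility is to add auxiliary variables, as in the lifted polyhedral approximations of Ben-Tal and Nemirovski (2001). It remains open whether Corollary 1 can be strengthened to $2^{\Omega(m)}$, and what the best dependence on $m$ is in Theorem 2.
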